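# The Entropy Rate Cost of Deadlines in Markov Decision Processes under Temporal Logic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much unpredictability a controlled system loses when its task has a deadline. Consider a finite Markov decision process (MDP) and a Prompt-LTL task, that is, a linear temporal logic formula in which some unnegated eventualities must be met within $t$ steps. Let $h_t$ be the maximum entropy rate among policies that satisfy the task with probability one, and assume that some $t$ is feasible. We compute $\lim_t h_t$ by convex and linear programs that do not depend on $t$. Our main result is a dichotomy: either $h_t$ equals its limit for all large $t$, or the difference is $2^{-\Theta(t)}$. For average reward, the difference can be of order $1/t$. The time constant of the decay is at most doubly exponential in the size of a product MDP, and a simple surveillance task attains this order. The limit equals the deadline-free optimum for deterministic MDPs, but can be strictly smaller for stochastic ones.

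**Index Terms.** Markov decision process, entropy rate, Prompt-LTL, deadlines.

## I. Introduction

### A. Motivations

An agent that is being watched may want to move unpredictably while completing its task. Chen, Li and Yin [1] formalize this as maximizing the entropy rate of an MDP while satisfying a linear temporal logic (LTL) formula with probability one (w.p.1).

In their second case study, a robot must upload data within $t$ steps of collecting it. They tabulate the optimal entropy rate for $t=1,\dots,8$ and for $t=\infty$. In one region, the values for $t=6,7,8$ are $0.90$, $0.92$ and $0.94$, while the value for $t=\infty$ is $1.18$.

This table raises two questions. Is the last entry the limit of the others? How fast does such a sequence converge? The answers determine how a deadline must grow if the loss of unpredictability is to be small.

### B. Our Results

Fix a finite MDP and a Prompt-LTL formula that can be satisfied w.p.1 for some deadline. Write $h_{\lim}=\lim_t h_t$.

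1. We characterize $h_{\lim}$ and show that $h_{\lim}-h_t\le 2^{-t/K}$ for all $t\ge K$, where $K$ depends on the MDP and the formula (Theorem 1).
2. Unless $h_t$ is eventually constant, $h_{\lim}-h_t\ge\theta^t$ for some $\theta>0$ (Theorem 2). So neither polynomial nor superexponential decay occurs.
3. One can take $\log\log K=O(N\log(2/\alpha))$, where $N$ is the number of states of a product MDP and $\alpha$ is the least positive transition probability. This order is necessary for a fixed formula and $\alpha=1/2$ (Proposition 5).
4. For deterministic MDPs, $h_{\lim}$ is the deadline-free optimum (Proposition 3). For surveillance tasks in communicating MDPs whose targets can be reached surely, the exact exponent is a spectral radius (Proposition 4).

The main difficulty lies in the first result. The obvious policy interrupts an optimal chain about once per deadline to discharge its obligations, and this loses order $1/t$. We show that an entropy-optimal chain already produces, on its own, a finite word that discharges them. An interruption is then needed only when this word fails to appear in time.

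### C. Related Works

Entropy rate maximization without tasks is studied in [2], and total entropy maximization under LTL tasks in [3]. The problem of [1] covers each fixed deadline, but [1] does not analyze the dependence on it.

The closest work is by Asarin, Blockelet, Degorre, Dima and Mu [4]. They compute the limiting entropy of languages defined in two fragments of parametric LTL, and decide whether it equals the entropy of the unbounded formula. Their entropy counts words, so there is no stochastic environment. We treat MDPs and also determine the speed of convergence. To our knowledge, the dichotomy is new even for deterministic systems.

In symbolic dynamics, forbidding long words causes an exponentially small entropy loss under suitable hypotheses [5], [6], [7]. These results do not cover our setting. A nested temporal formula need not be described by forbidden words, and a controller cannot choose the outcomes of random transitions.

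Prompt-LTL is due to [8], and its verification on Markov chains is studied in [9]. Mean payoff under sure parity constraints is optimized in [10], and window objectives in MDPs are treated in [11].

We borrow four ideas:

- Our ticks are the alternating-color technique of [8].
- The reduction to suitable end components follows the pattern of [10], [11].
- The perturbation in Lemma 6 adapts the irreducibility argument of [1, Lemma 1].
- Words of minimal rank, used in Lemma 7, are a standard tool of symbolic dynamics [12].

### D. Organization

Sections II and III give the preliminaries and the problem. Section IV constructs a candidate for the limit. Section V proves exponential convergence to it, and Section VI proves the lower bound. Section VII contains two case studies, and Section VIII concludes. Auxiliary proofs are in the Appendix.

## II. Preliminary

### A. Markov Decision Processes and Entropy Rate

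Let $\mathcal M=(S,s_0,A,P,\mathcal{AP},\ell)$ be a finite labeled MDP with $|S|\ge2$. Let $\alpha$ be its least positive transition probability. Logarithms have base 2.

A *policy* $\mu$ maps each finite state history to a distribution on the available actions. Let $(X_i)$ be the resulting state process, and let $p_i$ be the conditional law of $X_{i+1}$ given $X_0,\dots,X_i$. The entropy rate is

$$\nabla H(\mu)=\limsup_{n}\frac1n H(X_0,\dots,X_n)=\limsup_n\frac1n\sum_{i<n}\mathbb E H(p_i).$$

All policies that we construct have finite memory, so for them the limit exists. Suppose that a policy restarts from the same state after each *cycle*, and that the cycle length $T$ is a stopping time of finite mean. Then the renewal–reward theorem gives

$$\nabla H(\mu)=\mathbb E\Big[\sum_{i<T}H(p_i)\Big]\Big/\,\mathbb E T.\tag{1}$$

A *sub-MDP* is a set $E$ of state–action pairs such that every successor of a pair in $E$ is a state of $E$. An *$E$-path* uses only pairs of $E$ and transitions of positive probability. An *end component* (EC) is a nonempty, strongly connected sub-MDP. Under any policy, the pairs used infinitely often form an EC w.p.1 [13, Thm. 10.120].

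### B. Linear Temporal Logic with Deadlines

Prompt-LTL formulas are given by

$$\varphi::=a\mid\neg a\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\bigcirc\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf R\,\varphi\mid\lozenge_{\mathsf p}\varphi,$$

with the usual abbreviations $\lozenge$ and $\square$. The LTL formula $\varphi(t)$ is obtained by replacing each $\lozenge_{\mathsf p}\psi$ with $\bigvee_{j=0}^t\bigcirc^j\psi$. The formula $\varphi(\infty)$ is obtained by replacing it with $\lozenge\psi$. Thus $\varphi(t)$ implies $\varphi(t')$ whenever $t\le t'\le\infty$. The tasks tabulated in [1] have this form.

A *tick sequence* is a sequence $\tau\in\{0,1\}^\omega$ with infinitely many ones, called ticks. It is *$k$-dense* if any $k$ consecutive positions contain a tick. Put $\tau^k=(0^{k-1}1)^\omega$.

Obtain $\hat\varphi$ from $\varphi$ by recursively replacing $\lozenge_{\mathsf p}\psi$ with

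$$\neg\mathit{tick}\ \mathsf U\ \big(\psi\vee\bigcirc(\neg\mathit{tick}\ \mathsf U\ \psi)\big).$$

At position $i$, this says that $\psi$ holds somewhere in $[i,d_\tau(i)]$, where $d_\tau(i)$ is the second tick at or after $i$. Fix a deterministic Rabin automaton for $\hat\varphi$, with state set $Q$, transition function $\delta$ and initial state $q_0$. We assume that all its states are reachable.

**Lemma 1.** *Let $w$ be an infinite word and let $k\ge1$.*

*(a) If $(w,\tau)$ is accepted and $\tau$ is $k$-dense, then $w\models\varphi(2k)$.*

*(b) If $w\models\varphi(k)$, then $(w,\tau^k)$ is accepted.*

*(c) If $(w,\tau)$ is accepted from $q\in Q$ and $\tau$ is $k$-dense, then $(w,\tau^{2k})$ is accepted from $q$.*

*Proof.* See the Appendix. ∎

### C. Product MDPs

The *product* $\mathcal N$ has state set $S\times Q$ and initial state $x_0=(s_0,q_0)$. At $x=(s,q)$, its actions are the pairs $(c,a)\in\{0,1\}\times A(s)$, where $c=1$ is a tick. With probability $P(s'\mid s,a)$, the next state is

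$$x[c,s']=\big(s',\delta(q,(\ell(s),c))\big).$$

The *trace* of a path is the sequence of $S$-components of its states, omitting the first. An EC is *accepting* if, for some Rabin pair $(B,G)$, its automaton states avoid $B$ and meet $G$. We fix one such pair for each accepting EC.

The *clocked product* $\mathcal N_m$ adds a counter modulo $m$, initially $0$, and ticks exactly when the counter equals $m-1$. Every policy of $\mathcal M$ can be run in $\mathcal N_m$. Forgetting the counter projects $\mathcal N_m$ to $\mathcal N$.

We use the constants

$$N=|S||Q|,\qquad D=3N\alpha^{-2N},\qquad \kappa=|S|^{-(D+1)/\alpha},\qquad \Lambda=N(2^N+3N+1).$$

Note that $\kappa\le2^{-1/\alpha}\le\alpha$.

## III. Problem Formulation

For $t\in\{1,2,\dots,\infty\}$, define

$$h_t=\sup\{\nabla H(\mu):\ \mu\text{ satisfies }\varphi(t)\text{ w.p.1}\},$$

with $\sup\emptyset=-\infty$. This sequence is nondecreasing, so $h_{\lim}=\lim_{t\to\infty}h_t$ exists and is at most $h_\infty$.

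**Problem 1 (Cost of a Deadline).** Given $\mathcal M$ and $\varphi$, determine $h_{\lim}$ and the order of decay of $h_{\lim}-h_t$.

The limit cannot be found by simply dropping the deadline.

**Example 1.** Take states $u,y,z$, with $u$ initial and with $u,z$ labeled *goal*. From $u$, the controller moves to $u$ or to $y$. At $y$, it either tosses a fair coin between $u$ and $y$, or escapes to the absorbing state $z$. Let $\varphi=\square\lozenge_{\mathsf p}\mathit{goal}$.

The uniform process on $\{u,y\}$ shows that $h_\infty\ge1$. Every deadline $t$ is feasible from every state. However, $t$ consecutive tosses that land on $y$ violate it, so each visit to $y$ must be followed by an escape with conditional probability at least $2^{-t}$. The path is therefore eventually constant w.p.1, and $h_t=0$ for every finite $t$.

## IV. A Candidate for the Limit

### A. Prompt Components

**Definition 1 (Prompt Components).** A sub-MDP $E$ of $\mathcal N$ is *prompt* if, from each of its states, some policy that uses only $E$ surely ticks within a bounded number of steps. A *prompt component* is a prompt accepting EC. A sub-MDP is *viable* if it is prompt and each of its states has a path inside it to a prompt component contained in it.

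By the attractor construction, a deterministic policy can force a tick within $N$ steps in any prompt sub-MDP. Unions of viable sub-MDPs are viable. Hence there is a largest one, $W$, and it contains every prompt component.

### B. Value of an End Component

For an EC $E$, let $g(E)$ be the optimal value of the convex program

$$\max_\gamma\ -\sum_{x,c,s'}f(x,c,s')\log\frac{f(x,c,s')}{\lambda(x,c)}.\tag{2}$$

Here $\gamma$ ranges over probability distributions on $E$ with equal inflow and outflow at every state. For $x=(s,q)$, we set $\lambda(x,c)=\sum_a\gamma(x,c,a)$ and $f(x,c,s')=\sum_a\gamma(x,c,a)P(s'\mid s,a)$. This is the program of [1], modified so that the choice of ticks earns no entropy.

Let $\mathcal P_E(x,c)$ be the convex hull of the laws $P(\cdot\mid s,a)$ with $(x,(c,a))\in E$. These definitions also apply to ECs of $\mathcal N_m$ and, ignoring ticks, to ECs of $\mathcal M$.

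**Lemma 2.** *For every EC $E$, there is a function $b$ on its states such that the deficit*

$$\Delta_E(x,c,p)=g(E)+b(x)-H(p)-\sum_{s'}p(s')\,b(x[c,s']),\qquad p\in\mathcal P_E(x,c),$$

*has the following properties.*

*(a) It is nonnegative, and at each $x$ it vanishes for some $(c,p)$.*

*(b) If $\Delta_E(x,c,p^\star)=0$, then $\Delta_E(x,c,p)\ge \mathrm{KL}(p\,\|\,p^\star)$ for all $p\in\mathcal P_E(x,c)$. In particular, $\operatorname{supp}p\subseteq\operatorname{supp}p^\star$.*

*(c) If $E$ is an EC of $\mathcal N$, then $0\le b\le D\log|S|$, and every positive entry of such a $p^\star$ is at least $\kappa$.*

*Proof.* See the Appendix. ∎

Fix one such $b$ for each $E$. Consider a process $(z_i)$ in $E$ whose ticks $c_i$ are determined by the history. For any bounded stopping time $\sigma$, telescoping gives

$$\mathbb E\sum_{i<\sigma}H(p_i)=g(E)\,\mathbb E\sigma+\mathbb E\big[b(z_0)-b(z_\sigma)\big]-\mathbb E\sum_{i<\sigma}\Delta_E(z_i,c_i,p_i).\tag{3}$$

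Choosing a zero-deficit pair $(c,p)$ at each state defines an *optimal chain* of $E$. By (3), its entropy rate is $g(E)$. If an EC $\hat E$ of $\mathcal N_m$ projects to $E$, then applying (3) to an optimal chain of $\hat E$ gives $g(\hat E)\le g(E)$.

### C. Choice of a Component

**Lemma 3.** *Let $U$ be a sub-MDP, let $F$ be a set of its states that is reachable in $U$ from every state, and let $r:F\to\mathbb R$. There is a least function $v$ such that $v\ge r$ on $F$ and*

$$v(x)\ge\mathbb E[\,v(\text{next state})\mid x,\text{action}\,]\quad\text{for every pair of }U.\tag{4}$$

*Moreover, some deterministic stationary policy reaches $\{x\in F:v(x)=r(x)\}$ w.p.1, using only pairs with equality in (4). If it starts at $x$ and stops on arrival, the expected terminal value of $r$ is $v(x)$.*

*Proof.* See the Appendix. ∎

We call this policy the *stopping policy*. From now on, $v$ is the function obtained for $U=W$ and

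$$r(x)=\max\{g(E):E\text{ is a prompt component containing }x\}.$$

By (4) and strong connectivity, $v$ is constant on each prompt component.

**Remark 1 (Computation).** For each Rabin pair $(B,G)$, first remove the states in $S\times B$. Then alternately restrict to maximal ECs and delete the states from which no tick can be forced, until nothing changes. The remaining ECs that meet $G$ are prompt components. Every prompt component lies in an EC obtained in this way, and $g$ is monotone under inclusion. So $r$ requires at most $N$ programs (2) per Rabin pair.

To find $W$, repeatedly delete the states that cannot force a tick or cannot reach a prompt component, together with the pairs that can lead to them. Finally, $v$ is the solution of a linear program.

### D. The Upper Bound

**Definition 2 (Certified Policies).** A policy of $\mathcal M$ started at $s$ is *$k$-certified at* $x=(s,q)$ if, for almost every path $\xi$, there is a $k$-dense $\tau$ such that $(\ell(\xi),\tau)$ is accepted from $q$.

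The ticks may be chosen with hindsight. This freedom is used throughout Section V.

**Lemma 4.** *Run a policy $\mu$ in $\mathcal N_m$, and let $\hat E_\infty$ be the random EC of pairs used infinitely often. Then $\nabla H(\mu)\le\mathbb E\,g(\hat E_\infty)$.*

*Proof.* See the Appendix. ∎

**Proposition 1.** *If $\mu$ is $k$-certified at $x$ for some $k$, then $x$ is a state of $W$ and $\nabla H(\mu)\le v(x)$.*

*Proof.* Run $\mu$ in $\mathcal N_{2k}$ from $x$. By Lemma 1(c), $\hat E_\infty$ is accepting w.p.1. Let $U$ be the set of pairs used with positive probability. It is a sub-MDP, and each of its states has a $U$-path to an accepting EC inside $U$.

The projection of any sub-MDP of $\mathcal N_{2k}$ is prompt, since one can simulate the counter. Hence $U$ projects to a viable sub-MDP, which lies in $W$. Likewise, $\hat E_\infty$ projects to a prompt component $E_\infty$.

Let $(z_i)$ be the projected process. By (4), $v(z_i)$ is a bounded supermartingale. Eventually $v(z_i)\ge g(E_\infty)\ge g(\hat E_\infty)$. Fatou's lemma and Lemma 4 give the claim. ∎

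## V. Exponential Convergence

### A. Service Routines

Let $E$ be a prompt component with Rabin pair $(B,G)$, and let $x$ be one of its states. The *service routine to $x$* can start at any state of $E$, and it works in rounds. A round first forces a tick. It then attempts a fixed $E$-path of length less than $2N$ that passes through $G$ and ends at $x$. If the path is completed, the routine ends. At the first deviation, a new round begins.

Each round takes at most $3N$ steps and succeeds with probability at least $\alpha^{2N}$. So the expected duration of the routine is at most $D$.

Fix $n\ge3N$. A *segment* is a finite path of $\mathcal N$ that contains a tick and has no more than $2n$ consecutive steps without one. A path of at most $n$ steps, followed by a service routine, is a segment. The ticks of an infinite concatenation of segments are $5n$-dense.

**Lemma 5.** *Let $x=(s,q)$ be a state of a prompt component $E$, and let $\mu$ start at $s$. Suppose that every finite sequence $X_1\cdots X_n$ of positive probability is the trace of some $E$-path from $x$. Then $\nabla H(\mu)\le v(x)$.*

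*Proof.* Repeat the following cycle. Run $\mu$ for $n\ge 3N$ steps, choose an $E$-path from $x$ with the observed trace, and run the service routine from its endpoint to $x$.

Each cycle is the trace of a closed segment in $E$ that visits $G$. So the resulting policy is $5n$-certified at $x$. By (1) and Proposition 1,

$$\frac{H(X_0,\dots,X_n)}{n+D}\le v(x).$$

Now let $n\to\infty$. ∎

### B. Ticks at No Cost

Call a prompt component $E$ *tight* if $v=g(E)$ on $E$. Fix a tight component $E$, an optimal chain $(c_y,p_y)_y$ of $E$, and a recurrent class $R$ of this chain. The chain on $R$ need not tick, and it need not visit $G$.

Regard $R$ as a partial deterministic automaton over the alphabet $S$, by putting $y\cdot s'=y[c_y,s']$ whenever $p_y(s')>0$. Every path of this automaton is an $E$-path. The next lemma gives a converse for traces.

**Lemma 6.** *If $x\in R$ and $w$ is the trace of an $E$-path from $x$, then $x\cdot w$ is defined.*

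*Proof.* Let $w=w's'$ be a shortest counterexample, and put $y=x\cdot w'$. Let $z$ be the state of the $E$-path after $w'$, and let $(c,a)$ be its last action. The states $y$ and $z$ have the same $S$-component $\bar s$. The law $p'=P(\cdot\mid\bar s,a)$ satisfies $p'(s')>0=p_y(s')$.

Define a policy $\mu_\varepsilon$ by cycles that start at $x$. It follows the chain on $R$, with one exception. If the cycle begins with $w'$, then the next state $s''$ is drawn from $(1-\varepsilon)p_y+\varepsilon p'$. The cycle ends as follows.

- If this draw gives $s''\notin\operatorname{supp}p_y$, the policy runs the service routine from $z[c,s'']$ to $x$, which ends the cycle.
- In all other cases, it continues in $R$. The cycle ends at the first visit to $x$ after at least $|w|$ steps.

Each cycle is the trace of a closed $E$-path at $x$. Lemma 5 and tightness give $\nabla H(\mu_\varepsilon)\le g(E)$. Also $\nabla H(\mu_0)=g(E)$.

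Now apply (1). The denominator is affine in $\varepsilon$, and so is the contribution to the numerator of all unperturbed steps. The perturbed step occurs with a positive probability that does not depend on $\varepsilon$. Its entropy satisfies

$$H\big((1-\varepsilon)p_y+\varepsilon p'\big)\ge H(p_y)+p'(s')\,\varepsilon\log(1/\varepsilon)-O(\varepsilon).$$

Hence $\nabla H(\mu_\varepsilon)>g(E)$ for small $\varepsilon>0$, a contradiction. ∎

The chain can therefore imitate a path that ticks, but the two paths may end in different product states. We now make their endpoints agree.

**Lemma 7.** *There are $x\in R$ and a word $u$ with $1\le|u|\le\Lambda-N$ such that*

*(a) $x\cdot u=x$; and*

*(b) $u$ is the trace of a closed $E$-path at $x$ that ticks and visits $G$.*

*Proof.* For a word $e$, let $R\cdot e$ be the set of those $y\cdot e$, $y\in R$, that are defined. Choose a shortest $e$ for which $Y=R\cdot e$ is nonempty and has the least possible size. The sets obtained from the prefixes of $e$ are distinct, so $|e|<2^N$.

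Pick $x\in Y$ and $x'\in R$ with $x'\cdot e=x$. Take an $E$-path from $x$ to $x'$ of length at most $3N$ that ticks and visits $G$. Let $e'$ be its trace, and put $u_0=e'e$. Then $u_0$ is the trace of a closed $E$-path at $x$. By Lemma 6, $x\cdot u_0$ is defined.

The set $Y\cdot u_0=R\cdot(eu_0)$ is thus nonempty. It is contained in $Y$, because $u_0$ ends in $e$. By minimality it equals $Y$, so $u_0$ acts as a permutation of $Y$. Hence $x\cdot u_0^j=x$ for some $1\le j\le N$. Take $u=u_0^j$. ∎

### C. Policy Synthesis

Put $\zeta_n=(1-\kappa^\Lambda)^{\lfloor n/\Lambda\rfloor}$.

**Proposition 2.** *Let $E$ be tight, let $x$ be as in Lemma 7, and let $n\ge3N$. There is a finite-memory policy from $x$ with entropy rate at least $g(E)-2D\zeta_n\log|S|$. Almost every path of this policy is a concatenation of traces of closed segments in $E$ at $x$, each of which visits $G$.*

*Proof.* In each cycle, run the chain on $R$ from $x$. Let $T$ be the first time at which it completes the loop $u$ from $x$ to $x$. From any state of $R$, the chain reaches $x$ and then produces $u$ within $\Lambda$ steps with probability at least $\kappa^\Lambda$. So $\zeta:=\Pr(T>n)\le\zeta_n$.

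If $T\le n$, end the cycle at time $T$. Replacing its last $|u|$ steps by the path of Lemma 7(b) gives a closed segment with the same trace. If $T>n$, stop the chain at time $n$ and run the service routine to $x$.

The mean cycle length $L\ge1$ satisfies $L\le\mathbb E[T\wedge n]+D\zeta$. By (3) and Lemma 2(c), the expected entropy of a cycle is at least

$$g(E)\,\mathbb E[T\wedge n]-D\zeta\log|S|\ \ge\ g(E)L-2D\zeta\log|S|.$$

The claim follows from (1). ∎

**Theorem 1.** *Some finite deadline is feasible if and only if $x_0$ is a state of $W$. In that case $h_{\lim}=v(x_0)$, and for all $t\ge30N$,*

$$h_{\lim}-h_t\le(2D+1)\log|S|\cdot(1-\kappa^\Lambda)^{\lfloor t/(10\Lambda)\rfloor}.\tag{5}$$

*In particular, there is $K$ with $\log\log K=O(N\log(2/\alpha))$ such that $h_{\lim}-h_t\le2^{-t/K}$ for all $t\ge K$.*

*Proof.* By Lemma 1(b), a policy that satisfies $\varphi(t)$ w.p.1 is $t$-certified at $x_0$. So Proposition 1 gives the necessity of the condition, and also $h_t\le v(x_0)$.

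Conversely, let $x_0$ be a state of $W$, and put $n=\lfloor t/10\rfloor\ge3N$. Use the following policy.

**Step 1.** Run the stopping policy for at most $n$ steps. If it has not stopped, force a tick inside $W$ and repeat Step 1.

**Step 2.** When it stops at $y$, choose a prompt component $E$ containing $y$ with $g(E)=r(y)=v(y)$. This component is tight. Run the service routine to the state $x$ of Lemma 7.

**Step 3.** Follow the policy of Proposition 2 forever.

From any state, the stopping policy stops within $N$ steps with probability at least $\alpha^N$. So Step 3 is reached w.p.1. Almost every path is then the trace of an accepted concatenation of segments. By Lemma 1(a), it satisfies $\varphi(10n)$ and hence $\varphi(t)$.

The first attempt at Step 1 fails with probability at most $(1-\alpha^N)^{\lfloor n/N\rfloor}\le\zeta_n$. Since $0\le r\le\log|S|$, we get $\mathbb E\,g(E)\ge v(x_0)-\zeta_n\log|S|$. Together with Proposition 2, this proves $h_{\lim}=v(x_0)$ and (5).

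For the last claim, put $C=3(2D+1)\log|S|$ and $K_0=10\Lambda\kappa^{-\Lambda}$. The right side of (5) is at most $C\exp(-t/K_0)$. So $K=2K_0\ln C$ works, and $\log K\le(2/\alpha)^{O(N)}$. ∎

For fixed $\mathcal M$ and $\varphi$, this policy has $O(t)$ memory states. Only one step counter depends on $t$.

## VI. The Dichotomy

Assume that some finite deadline is feasible. We show that a nonzero loss cannot be smaller than exponential.

Choose $\eta\in(0,1]$ no larger than any positive number among the following:

- the slacks in (4) for pairs of $W$;
- the differences $v(x)-g(E)$, for prompt components $E$ containing $x$;
- the minima of $\Delta_E(x,c,\cdot)$ over the convex hull of the laws of a nonempty subset of the actions that $E$ allows at $(x,c)$, for ECs $E$ of $\mathcal N$.

There are finitely many such numbers, and none depends on the deadline. Put $\theta_1=\eta\kappa^{2N}/(4N)$.

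**Lemma 8.** *Let $\hat E$ be an EC of $\mathcal N_m$ with projection $E$. Then either $g(\hat E)\le g(E)-\theta_1^m$, or some stationary policy on $\hat E$ is irreducible on its states and has entropy rate $g(E)$.*

*Proof.* Call a state of $\hat E$ *good* if some mixture $p^\star$ of its actions in $\hat E$ has zero $E$-deficit, and *bad* otherwise. At a good state, Lemma 2 shows that $p^\star$ gives probability at least $\kappa$ to every successor allowed by $\hat E$. If all states are good, playing $p^\star$ gives the second alternative, by (3).

Suppose that some state is bad. Put $L=mN$, and let $\sigma$ be the time of the first visit to a bad state. Start an optimal chain of $\hat E$ in a stationary distribution. By (3), its expected total $E$-deficit over $L$ steps is $L\,(g(E)-g(\hat E))$.

Let $\beta$ be the probability of $\{\sigma<L\}$ for this chain. Let $\beta^\star$ be the same probability for the chain that has the same initial law and plays $p^\star$ at good states. Following a shortest path to a bad state gives $\beta^\star\ge\kappa^L$.

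At a good state, the deficit is at least the relative entropy with respect to $p^\star$. At a bad state, it is at least $\eta$. Apply the chain rule for relative entropy to the paths stopped at $\sigma\wedge(L-1)$, and then Pinsker's inequality. This gives

$$L\,\big(g(E)-g(\hat E)\big)\ge2(\beta-\beta^\star)^2+\eta\beta\ge\tfrac12\eta(\beta^\star)^2.$$

For the last step, distinguish $\beta\ge\beta^\star/2$ from $\beta<\beta^\star/2$. Therefore $g(E)-g(\hat E)\ge\eta\kappa^{2mN}/(2mN)\ge\theta_1^m$. ∎

**Theorem 2.** *Assume that some finite deadline is feasible, and put $\theta=\alpha^N\theta_1$. For every $t\ge1$, either $h_{2t}=h_{\lim}$ or $h_t\le h_{\lim}-\theta^t$. Consequently, exactly one of the following holds:*

*(i) $h_t=h_{\lim}$ for all large $t$;*

*(ii) $h_{\lim}-h_t=2^{-\Theta(t)}$.*

*Proof.* Let $\mu$ satisfy $\varphi(t)$ w.p.1, and run it in $\mathcal N_t$. By Lemma 1(b), it is accepted w.p.1. Let $U$ be the set of pairs that it uses with positive probability.

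Apply Lemma 3 to $U$, with $\hat r(y)$ the largest $g(\hat E)$ over accepting ECs $\hat E\subseteq U$ that contain $y$. Let $\hat v$ be the resulting value at the initial state. The supermartingale argument of Proposition 1 gives $\nabla H(\mu)\le\hat v$.

Run the stopping policy of this problem, and let $Y$ be its terminal state. Let $\hat E_Y$ attain $\hat r(Y)$, and let $E_Y$ be its projection. Regard $v$ as a function on $U$ through the projection. Then

$$v(x_0)-\hat v=\mathbb E\big[\text{total slack of }v\text{ in (4) before stopping}\big]+\mathbb E\big[v(Y)-g(E_Y)\big]+\mathbb E\big[g(E_Y)-g(\hat E_Y)\big].$$

All three random variables are nonnegative. The stopping policy is deterministic and stationary on at most $tN$ states. So every state that it can reach is reached with probability at least $\alpha^{tN}$.

Suppose that it can use a pair with positive slack, or can stop with $v(Y)>g(E_Y)$, or can stop with $g(\hat E_Y)\le g(E_Y)-\theta_1^t$. Since $\eta\ge\theta_1^t$, each case gives $\nabla H(\mu)\le\hat v\le v(x_0)-\theta^t$.

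Otherwise $\mathbb E\,g(E_Y)=v(x_0)$, and the second alternative of Lemma 8 holds at every possible terminal state. Follow the stopping policy, and then the irreducible policy on $\hat E_Y$. This policy has entropy rate $v(x_0)$ and is accepted w.p.1 with ticks $\tau^t$. By Lemma 1(a), $h_{2t}=h_{\lim}$.

This proves the first statement. If (i) fails, then monotonicity gives $h_{2t}<h_{\lim}$ for all $t$. So $h_{\lim}-h_t\ge\theta^t$ for all $t$, and Theorem 1 gives (ii). ∎

**Remark 2.** The restriction to unnegated deadlines is needed. Take two states between which the controller moves freely, and label one of them $a$. Require each $a$ to be followed by $t$ steps without $a$. The optimal rate is $\log\lambda$, where $\lambda>1$ solves $\lambda^{t+1}=\lambda^t+1$. This classical run-length capacity [12] converges at order $(\log t)/t$.

## VII. Case Studies

### A. Deterministic Systems

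Example 1 relies on a transition that the controller cannot steer. Without such transitions, the limit is the deadline-free value.

**Proposition 3.** *If every action of $\mathcal M$ has a single successor, then $h_{\lim}=h_\infty$ for every Prompt-LTL formula.*

*Proof.* See the Appendix. ∎

For a robot with deterministic moves, the entry for $t=\infty$ in a table such as that of [1] is therefore the limit of the others. By Theorem 1, the convergence is exponential.

### B. Surveillance Tasks

**Proposition 4.** *Let $\mathcal M$ be communicating. Let $Z_1,\dots,Z_k\subseteq S$ be labeled sets, each of which can be reached surely from every state in a bounded number of steps. Let $\varphi=\bigwedge_j\square\lozenge_{\mathsf p}Z_j$. Let $P^\star$ be the optimal chain of $\mathcal M$, and let $\rho$ be the largest spectral radius of its restrictions to the sets $S\setminus Z_j$. Then $h_{\lim}=g(\mathcal M)$ and*

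$$\lim_{t\to\infty}(h_{\lim}-h_t)^{1/t}=\rho<1.$$

*Proof.* See the Appendix. ∎

**Example 2.** Take two states between which the controller moves freely. Label one of them *goal*, and let $\varphi=\square\lozenge_{\mathsf p}\mathit{goal}$. Then $\rho=1/2$, so the deadline costs $2^{-t+o(t)}$ bits per step. Suppose instead that the other state pays reward $1$. The optimal average reward is $t/(t+1)$, so the same deadline costs $1/(t+1)$.

Finally, the exponential regime can begin very late.

**Proposition 5.** *Let $\varphi=\square\lozenge_{\mathsf p}\mathit{goal}$. For every $n\ge1$, there is a communicating MDP with $n+4$ states and $\alpha=1/2$ in which every deadline is feasible and*

$$h_{\lim}-h_t\ge\frac1{2(t+1)}\qquad\text{for }1\le t\le2^{2^n-1}.$$

*Hence any $K$ as in Theorem 1 is at least $2^{2^n-1}/(2^n+1)$.*

*Proof.* Take four unlabeled *hub* states and $n$ *ladder* states labeled *goal*. From a hub state, the controller can move to any hub state or to ladder state $1$. Ladder state $i$ moves to $i+1$ or to $1$, with probability $1/2$ each. Here $n+1$ denotes a fixed hub state, which is also the initial state. A passage through the ladder takes $d=2^{n+1}-2$ steps on average.

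Long uniform walks in the hub show that $h_{\lim}\ge2$.

Under $\varphi(t)$, each stay in the hub lasts at most $t$ steps. Consider the first $m$ steps of a feasible policy. Let $J$ count the hub stays begun, and let $I$ count the steps taken from ladder states. Compare this policy with the process that chooses each stay length uniformly in $\{1,\dots,t\}$ and moves uniformly in the hub. Entropy is at most cross-entropy, so

$$H(X_0,\dots,X_m)\le2m-\mathbb EI+\mathbb EJ\cdot\log t.$$

The expected remaining time in the ladder never exceeds $d$, so $\mathbb EI=d\,\mathbb EJ+O(d)$. Also $m\le tJ+I$, so $\mathbb EJ\ge(m-O(d))/(t+d)$. For $\log t\le d/2$, letting $m\to\infty$ gives

$$h_t\le2-\frac{d}{2(t+d)}\le2-\frac1{2(t+1)}.$$

The bound on $K$ follows by taking $t=2^{2^n-1}$. ∎

## VIII. Conclusion

For every finite MDP and every Prompt-LTL task that is feasible for some deadline, the optimal entropy rate either stabilizes or approaches its limit at an exponential rate. The reason is that an entropy-optimal chain already produces every finite trace that its tight component permits, including one that discharges the pending obligations. We identified the exact exponent only for surveillance tasks. Whether $(h_{\lim}-h_t)^{1/t}$ converges for every formula remains open.

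## Appendix

**Proof of Lemma 1.** Negation occurs only on atomic propositions. So, by induction on the formula, enlarging the window allowed to $\lozenge_{\mathsf p}$ at every position preserves satisfaction. A $k$-dense $\tau$ has $d_\tau(i)<i+2k$, while $d_{\tau^k}(i)\ge i+k$. This gives (a) and (b).

For (c), prepend a finite word, with tick part $\tau_0$, that leads from $q_0$ to $q$. It suffices to show that $d_{\tau_0\tau}\le d_{\tau_0\tau^{2k}}$ pointwise. After the prefix, this follows from the two bounds above. Inside the prefix, it holds because the first two ticks of $\tau$ occur no later than the first tick of $\tau^{2k}$. ∎

**Proof of Lemma 2.** We use the vanishing discount method [14]. Let $V_\beta$ be the optimal $\beta$-discounted value in $E$, with actions $(c,p)$ and reward $H(p)$. Any state of $E$ can be reached from any other in expected time at most some $D_E$. For ECs of $\mathcal N$, following shortest paths gives $D_E\le N\alpha^{-N}\le D$.

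Since $\beta^j\ge1-(1-\beta)j$, all states $x,y$ satisfy

$$V_\beta(y)-V_\beta(x)\le(1-\beta)D_EV_\beta(y)\le D_E\log|S|.$$

Along a subsequence $\beta\uparrow1$, the number $(1-\beta)\min V_\beta$ converges to some $g$, and the function $V_\beta-\min V_\beta$ converges to some $b$. We have $0\le b\le D_E\log|S|$. The discounted optimality equations converge to (a), with $g$ in place of $g(E)$.

For any feasible $\gamma$, the objective of (2) equals $g$ minus an average of deficits. A stationary law of a zero-deficit chain makes this average zero. So $g=g(E)$.

For (b), write $b'(s')=b(x[c,s'])$. The law $p^\star$ maximizes $H(p)+\langle p,b'\rangle$ on $\mathcal P_E(x,c)$. If $\operatorname{supp}p\not\subseteq\operatorname{supp}p^\star$, the derivative at $p^\star$ toward $p$ would be $+\infty$. So the inclusion holds, and optimality gives $\langle p-p^\star,b'-\log p^\star\rangle\le0$. Hence

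$$\Delta_E(x,c,p)=\mathrm{KL}(p\,\|\,p^\star)-\langle p-p^\star,b'-\log p^\star\rangle\ge\mathrm{KL}(p\,\|\,p^\star).$$

For (c), let $p^\star(s')>0$. Some action has a law $p\in\mathcal P_E(x,c)$ with $p(s')\ge\alpha$. Then

$$\alpha\log\frac1{p^\star(s')}\le\mathrm{KL}(p\,\|\,p^\star)+H(p)\le g(E)+b(x)\le(D+1)\log|S|.$$

So $p^\star(s')\ge\kappa$. ∎

**Proof of Lemma 3.** The constant $\max r$ is feasible. The minimizers of any feasible function are closed under successors, so they meet $F$. Thus every feasible function is at least $\min r$, and the pointwise infimum $v$ is the least feasible function.

Let $Z$ be the set of states that cannot reach $\{x\in F:v(x)=r(x)\}$ using pairs with equality in (4). It is closed under those pairs, and $v>r$ on $Z\cap F$. If $Z$ were nonempty, lowering $v$ on $Z$ by a small constant would preserve all constraints. So $Z$ is empty.

At each state outside the target, choose an equality pair that begins a shortest equality path to the target. This policy stops w.p.1, and $v$ is a bounded martingale along it. ∎

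**Proof of Lemma 4.** Let $(y_i)$ be the process in $\mathcal N_m$, and let $\mathcal F_i$ be the history before the action at time $i$. Fix an EC $\hat E$, and extend its function $b$ by zero.

On $\{\hat E_\infty=\hat E\}$, only finitely many steps use pairs outside $\hat E$. By Lévy's conditional Borel–Cantelli lemma, the conditional probability of such a step tends to zero almost surely on this event. Lemma 2(a) and the uniform continuity of $H$ then give

$$H(p_i)\le g(\hat E)+b(y_i)-\mathbb E[b(y_{i+1})\mid\mathcal F_i]+o(1).$$

The strong law for bounded martingale differences yields $\limsup_n\frac1n\sum_{i<n}H(p_i)\le g(\hat E)$ almost surely on this event. There are finitely many ECs, so the reverse Fatou lemma completes the proof. ∎

**Proof of Proposition 3.** Only $h_\infty\le h_{\lim}$ needs proof, and we may assume that $\varphi(\infty)$ is feasible. As in [4], we analyze strongly connected components.

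Take the standard generalized Büchi automaton for $\varphi(\infty)$ [13, Thm. 5.37]. An accepting run labels each position with exactly the subformulas that are true there. For each subformula $\lozenge\psi$, there is an acceptance set consisting of the states that contain $\psi$ or omit $\lozenge\psi$.

Suppose that an accepting run visits every acceptance set in every window of $k$ positions. Then every true eventuality is fulfilled within $k$ steps. By induction on subformulas, the word satisfies $\varphi(k)$.

Form the product graph of $\mathcal M$ and this automaton. Call a strongly connected component *fair* if it is reachable from an initial vertex, contains an edge, and meets every acceptance set. Let $\nu_n$ count the state sequences of length $n$ that are projections of paths inside fair components. Put $h^\star=\limsup_n\frac1n\log\nu_n$.

Let $\mu$ satisfy $\varphi(\infty)$ w.p.1. Let $\varepsilon_m$ be the probability that the suffix from time $m$ is not the projection of a path inside a fair component. Then $\varepsilon_m\to0$, and

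$$H(X_0,\dots,X_{n-1})\le1+m\log|S|+\log\nu_{n-m}+\varepsilon_mn\log|S|.$$

Hence $h_\infty\le h^\star$.

Conversely, a fixed fraction of the $\nu_n$ sequences come from paths with common endpoints $z,z'$ in one fair component. Close these paths with a single path of bounded length from $z'$ to $z$ through all acceptance sets. Since $\mathcal M$ is deterministic, a policy can go to $z$ and then repeat independent uniform choices among the resulting state sequences.

This policy satisfies $\varphi(k)$ for some $k$, and its entropy rate is at least $(\log\nu_n-O(1))/(n+O(1))$. Hence $h_{\lim}\ge h^\star$. ∎

**Proof of Proposition 4.** By Lemma 2(b), $P^\star$ is unique and irreducible. Let $\varepsilon_t$ be the maximum, over $j$ and initial states, of the $P^\star$-probability that $X_0,\dots,X_t\notin Z_j$. Gelfand's formula gives $\varepsilon_t^{1/t}\to\rho$, and irreducibility gives $\rho<1$.

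To bound the loss from above, note that a *tour* can surely visit all the $Z_j$ within $k|S|$ steps. Put $t'=t-2k|S|$, for $t$ large. Follow $P^\star$, and start a tour whenever the last $t'$ steps all followed $P^\star$ and their $t'+1$ states avoid some $Z_j$. This policy satisfies $\varphi(t)$.

A tour starts at any given time with probability at most $k\varepsilon_{t'}$. Deficits are bounded, and they vanish outside tours. So (3) gives $g(\mathcal M)-h_t=O(\varepsilon_{t'})$.

To bound the loss from below, let $\kappa_0$ be the least positive entry of $P^\star$. From any state, $P^\star$ misses a deadline within $t+|S|$ steps with probability at least $\kappa_0^{|S|}\varepsilon_t$. A feasible policy does so with probability zero. By Lemma 2(b) and the chain rule, its expected deficit in each block of $t+|S|$ steps is at least

$$-\log\big(1-\kappa_0^{|S|}\varepsilon_t\big)\ge\kappa_0^{|S|}\varepsilon_t.$$

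Thus $g(\mathcal M)-h_t\ge\kappa_0^{|S|}\varepsilon_t/(t+|S|)$. The two bounds give both claims. ∎
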